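\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[a4paper]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\dd}{\,{\rm d}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bW}{\mathbb{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\id}{{\rm id}}
\newcommand{\rc}{{\rm c}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\AUC}{{\rm AUC}}

\begin{document}

\begin{center}
{\bf \Large Minimum Distance Estimation of ROC Curves: \\[1mm] Ties, Straight Edges, and Concave Hulls}

\bigskip

Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Parametric receiver operating characteristic (ROC) curves can be fitted by minimizing the $L_2$-distance to the empirical curve. The known limit theorem for this estimator concerns features with continuous positive densities, a correct model, and an interior parameter. We remove these restrictions. In the binormal, beta, and other uniformly differentiable models our limit theorem places no condition on the distribution of the feature. For models that are differentiable in $L_2$ only, we find a necessary and sufficient condition on the true curve, and every concave curve satisfies it. We prove that the concave hull of the empirical ROC curve obeys a limit theorem in $L_2$ for every distribution, which settles the effect of preprocessing by the pool-adjacent violators algorithm. Finally, we derive the limit distribution throughout the four-parameter beta family with straight edges, where the behavior changes at the shape parameter $\beta = 1/2$.
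\end{abstract}

\section{Introduction} \label{sec:introduction}

Diagnostic markers, credit scores, and weather forecasts are routinely judged by their receiver operating characteristic (ROC) curves, and it is often useful to summarize an empirical curve by a few parameters. The features met in practice are seldom smooth. Radiologists use rating scales, assays have detection limits, and extreme marker values may determine the outcome with certainty. Moreover, a parametric model is at best approximately true, and shape constraints tend to push the fit to the boundary of the parameter space. This paper supplies a large sample theory that allows for all of these complications.

Let $F_0$ and $F_1$ be the cumulative distribution functions (CDFs) of a real-valued feature given a negative and a positive outcome. The ROC curve joins the points $(1 - F_0(x), 1 - F_1(x))$ by linear interpolation. Following Gneiting and Vogel (2018, 2022), we identify it with a CDF $R$ on $[0,1]$, so that vertical edges become jumps. The empirical ROC curve $\hat R_n$ arises in the same way from independent samples of sizes $n_0$ and $n_1$. Given a family of ROC curves $R_\theta$, the minimum distance estimator $\hat\theta_n$ minimizes the $L_2$-distance between $\hat R_n$ and $R_\theta$.

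Hsieh and Turnbull (1996) studied this estimator in the binormal model. Gneiting and Vogel (2018, Theorem 10) combined their work with that of Millar (1984) to obtain asymptotic normality in general parametric families. They assume that $F_0$ and $F_1$ have continuous positive densities on a common interval and that $R = R_{\theta_0}$ for an interior point $\theta_0$. They leave open the limit distribution for ordinal or discrete features, for curves with straight edges, and for paired samples. They also ask whether the pool-adjacent violators (PAV) algorithm, which replaces $\hat R_n$ by its concave hull (Fawcett and Niculescu-Mizil 2007), ought to be applied before fitting.

Existing functional limit theorems do not answer these questions. Uniform approximations of the ROC process require control of the slope $R'$ (Aly et al.~1987, Hsieh and Turnbull 1996). The sharpest result that we know of is due to Beare and Kaji (2026), who show that the process converges in $L_1$ if and only if the curve is absolutely continuous. They use the uninterpolated curve, which is a step function for an ordinal feature, and convergence in $L_1$ does not suffice for models with unbounded parameter derivatives. Limit theorems for concave hulls (Carolan and Tebbs 2005, Beare and Moon 2015, Beare and Fang 2017) concern targets that are already concave. For ROC curves they also rely on smoothness, such as a bounded slope, which fails for every concave binormal curve other than the diagonal.

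Our main result, Theorem~\ref{thm:MDE}, gives the limit distribution of $\hat\theta_n$ for arbitrary $F_0$ and $F_1$, with or without PAV preprocessing, and it allows for misspecification and constraints. Section~\ref{sec:theory} prepares the ground with limit theorems for the empirical curve and its hull. Section~\ref{sec:models} states the main result, shows that the one distributional condition in it cannot be weakened, and treats the beta family with straight edges. Section~\ref{sec:examples} works out examples, and Section~\ref{sec:discussion} discusses what remains open. The longer proofs are collected in Appendix~\ref{app}.

\section{Fundamental properties of empirical ROC curves} \label{sec:theory}

Throughout, $X_{0,1}, \ldots, X_{0,n_0}$ and $X_{1,1}, \ldots, X_{1,n_1}$ are independent samples from arbitrary CDFs $F_0$ and $F_1$, and $X_0$ and $X_1$ are generic draws. We assume that $\lambda_n = n_0/n_1 \to \lambda \in (0,\infty)$ as $n = n_0 + n_1 \to \infty$. We write $\| \cdot \|$ and $\langle \cdot, \cdot \rangle$ for the norm and inner product of $L_2 = L_2[0,1]$, and $\Rightarrow$ for convergence in distribution.

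\subsection{Ties and the ROC process} \label{sec:ties}

For $x \in \real$ let $\kappa_x$ be the CDF of the uniform distribution on
\[
I_x = [\, 1 - F_0(x), \: 1 - F_0(x-) \,].
\]
This is a point mass unless $x$ is an atom of $F_0$, in which case we call the interior of $I_x$ a {\em tie interval}. For $p \in [0,1]$,
\begin{equation} \label{eq:kappa}
\E \, \kappa_{X_0}(p) = p \qquad \textrm{and} \qquad \E \, \kappa_{X_1}(p) = R(p).
\end{equation}
The first identity is the randomized probability integral transform (R\"uschendorf 2009), and the second restates linear interpolation. In particular, $R$ is affine on every tie interval. Put
\[
\Gamma_n = \frac{1}{n_0} \sum_{i=1}^{n_0} \kappa_{X_{0,i}}, \qquad
G_n = \frac{1}{n_1} \sum_{j=1}^{n_1} \kappa_{X_{1,j}}.
\]

\begin{lemma} \label{le:image}
Almost surely, $\hat R_n$ is the CDF of the image of the distribution $G_n$ under the map $\Gamma_n$.
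\end{lemma}

\begin{proof}
Fix $x$. By \eqref{eq:kappa}, the probability that $I_{X_0}$ equals a given singleton is zero. Therefore, almost surely,
\[
n_0 \Gamma_n(u) = \# \{ i : X_{0,i} > x \} + \kappa_x(u) \, \# \{ i : X_{0,i} = x \} \quad \textrm{for all } u \in I_x,
\]
where the last count is zero if $I_x$ is a singleton. Thus $\Gamma_n$ maps $I_x$ affinely onto its empirical counterpart, and it carries $\kappa_x$ to the empirical counterpart $\hat\kappa_x$. By independence we may take $x = X_{1,j}$. The empirical version of \eqref{eq:kappa} says that $\hat R_n$ is the average of the $\hat\kappa_{X_{1,j}}$, and the claim follows.
\end{proof}

For a c\`adl\`ag function $f$, let $\Pi f$ agree with $f$ outside the tie intervals, and let it interpolate linearly between $f(l)$ and $f(r-)$ on each tie interval $(l,r)$. If $P$ is drawn from $\kappa_x$, then $\Pi 1_{[P,1]} = \kappa_x$ almost surely. Hence $\Gamma_n = \Pi \Gamma_n^\circ$ and $G_n = \Pi G_n^\circ$, where $\Gamma_n^\circ$ and $G_n^\circ$ are the empirical CDFs of independent samples from the uniform distribution and from $R$. The operator $\Pi$ is a linear contraction in the supremum norm that fixes $R$ and the identity function $\id$. By Donsker's theorem,
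\[
U_n = \sqrt{n_0} \, (\Gamma_n - \id) \Rightarrow U = \Pi B_0, \qquad
V_n = \sqrt{n_0} \, (G_n - R) \Rightarrow V = \sqrt{\lambda} \; \Pi (B_1 \circ R)
\]
jointly in the supremum norm, where $B_0$ and $B_1$ are independent Brownian bridges. The paths of $U$ are continuous. Moreover, $V = \tilde V \circ R$, where the continuous process $\tilde V$ arises from $\sqrt{\lambda} B_1$ by linear interpolation on the intervals $(R(l), R(r-))$.

Let $D(s,t) = (s \wedge t - l)(r - s \vee t)/(r - l)$ if $s$ and $t$ lie in the same tie interval $(l,r)$, and let $D(s,t) = 0$ otherwise. Then $U$ and $V$ have the covariance functions
\begin{equation} \label{eq:K}
\begin{split}
K_0(s,t) & = s \wedge t - st - D(s,t), \\
K_1(s,t) & = \lambda \, \{ R(s \wedge t) - R(s) R(t) - R'(s) D(s,t) \},
\end{split}
\end{equation}
as do $U_n$ and, with $\lambda_n$ in place of $\lambda$, $V_n$. Define
\[
\bW_n(h) = \int_0^1 h V_n \dd p - \int_{(0,1)} h U_n \dd R,
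\]
and define $\bW(h)$ in the same way from $U$ and $V$. Finally, let
\[
J(R) = \int_0^1 p (1-p) \, R'(p)^2 \dd p
\]
if $R$ is absolutely continuous on $(0,1)$, and let $J(R) = \infty$ otherwise. Vertical edges at $p = 0$ and $p = 1$ do not affect $J(R)$.

\begin{theorem} \label{thm:process}
Let $Z_n = \sqrt{n_0} \, (\hat R_n - R)$.
\begin{itemize}
\item[(a)] For all $F_0$ and $F_1$ we have $\E \|Z_n\|_1 \leq (1 + \sqrt{\lambda_n})/2$, and for every continuous function $h$ on $[0,1]$,
\[
\langle Z_n, h \rangle = \bW_n(h) + o_P(1) \Rightarrow \bW(h).
\]
\item[(b)] If $J(R) < \infty$, then $\E \|Z_n\|^2 \leq 4 J(R) + \lambda_n/4$ and $\| Z_n - (V_n - R' U_n) \| = o_P(1)$. Consequently, $Z_n \Rightarrow W = V - R' U$ in $L_2$.
\item[(c)] If $J(R) = \infty$, then $\|Z_n\| \to \infty$ in probability.
\end{itemize}
\end{theorem}

Part (a) is in the tradition of limit theorems for rank statistics (Chernoff and Savage 1958, Conover 1973). The functional $J$ is familiar from the one-sample problem. It governs the rate of empirical measures in the quadratic Wasserstein distance (Bobkov and Ledoux 2019), and together with smoothness conditions it yields convergence of quantile processes in $L_2$ (del Barrio et al.~2005).

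Continuous positive densities do not guarantee that $J(R)$ is finite. For example, $J(R) = \infty$ if $R$ puts mass of order $2^{-j}$ on $[2^{-j}, 2^{-j} + 16^{-j}]$ for every $j$. Concavity does guarantee it. If $R$ is concave, then $p R'(p) \leq R(p) - R(0)$, and so
\begin{equation} \label{eq:concave}
J(R) \leq \int_0^1 p \, R'(p)^2 \dd p \leq \int_0^1 (R - R(0)) \, R' \dd p \leq \frac{1}{2}.
\end{equation}

\subsection{Concave hulls} \label{sec:hull}

Let $R^\rc$ and $\hat R_n^\rc$ be the least concave majorants of $R$ and $\hat R_n$. At a point $p \in (0,1)$ where $R^\rc$ is differentiable, with slope $s$, let
\[
S_p = \{ u \in [0,1] : R(u) = R^\rc(p) + s (u - p) \}
\]
be the set on which the tangent touches $R$. This set is compact, and its convex hull contains $p$, as we check in Appendix~\ref{app:hull}. With $W_s = V - s U$ we define
\[
W^\rc(p) = \max \{ w W_s(u_1) + (1-w) W_s(u_2) : u_1, u_2 \in S_p, \; w \in [0,1], \; w u_1 + (1-w) u_2 = p \}.
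\]
In words, $W^\rc(p)$ is the value at $p$ of the concave majorant of the restriction of $W_s$ to $S_p$. In contrast to the empirical curve, the hull has a limit in $L_2$ without any assumptions.

\begin{theorem} \label{thm:hull}
For all $F_0$ and $F_1$,
\[
Z_n^\rc = \sqrt{n_0} \, (\hat R_n^\rc - R^\rc) \Rightarrow W^\rc \quad \textrm{in } L_2.
\]
\end{theorem}

The exponent 2 is best possible. If $F_0$ is continuous and $R(p) = p^\alpha$ with $\alpha < 1$, then $W^\rc = W$ is Gaussian, with standard deviation of order $p^{\alpha - 1/2}$ near zero. By Fernique's theorem it is not a random element of $L_r$ when $r > 2$ and $\alpha \leq 1/2 - 1/r$.

\begin{corollary} \label{cor:hull}
Let $R$ be concave. Then $\sqrt{n_0} \, \| \hat R_n^\rc - \hat R_n \| \to 0$ in probability if and only if
\begin{itemize}
\item[(S)] every maximal open interval on which $R$ is affine with positive slope is a tie interval.
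\end{itemize}
If (S) fails, then $\sqrt{n_0} \int_0^1 (\hat R_n^\rc - \hat R_n) \dd p$ has a nonnegative limit in distribution that is positive with probability at least $1/2$.
\end{corollary}

Condition (S) holds for strictly concave curves and for ordinal features with a strictly increasing likelihood ratio.

\section{Parametric models, estimation, and testing} \label{sec:models}

\subsection{Minimum distance estimation} \label{sec:MDE}

Let $\{ R_\theta : \theta \in \Theta \}$, where $\Theta \subseteq \real^k$, be a family of ROC curves. A {\em minimum distance estimator}\/ is any measurable $\hat\theta_n \in \Theta$ such that
\[
\| \hat R_n - R_{\hat\theta_n} \|^2 \leq \inf_{\theta \in \Theta} \| \hat R_n - R_\theta \|^2 + o_P(n_0^{-1}).
\]
The {\em PAV estimator}\/ $\hat\theta_n^\rc$ is defined in the same way from $\hat R_n^\rc$. With $\Psi(\theta) = \frac12 \| R_\theta - R \|^2$, we consider the following conditions at a point $\theta_0 \in \Theta$.
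\begin{itemize}
\item[(A1)] For every $\eta > 0$, the infimum of $\Psi(\theta)$ over $|\theta - \theta_0| \geq \eta$ exceeds $\Psi(\theta_0)$.
\item[(A2)] Near the origin, $\Theta - \theta_0$ coincides with a closed convex cone $T$. As $t \to 0$ in $T$,
\[
\Psi(\theta_0 + t) = \Psi(\theta_0) + g^\top t + \tfrac12 \, t^\top H t + o(|t|^2),
\]
where the symmetric matrix $H$ is positive definite on the span of $T_0 = \{ t \in T : g^\top t = 0 \}$.
\item[(A3)] There is a vector $\dot R$ of functions in $L_2$ such that $\| R_{\theta_0 + t} - R_{\theta_0} - t^\top \dot R \| = o(|t|)$.
\item[(A3$^*$)] Condition (A3) holds in the supremum norm, and $\dot R$ is continuous on $[0,1]$.
\end{itemize}
Conditions (A1) and (A2) say that the best approximation to $R$ is unique and nondegenerate, and (A3) is the norm differentiability of Pollard (1980) and Millar (1984). If $R = R_{\theta_0}$ and (A3) holds with linearly independent components of $\dot R$, the expansion in (A2) is automatic, with $g = 0$ and $H = C = \int_0^1 \dot R \dot R^\top \dd p$. Under misspecification an active constraint typically gives $g \neq 0$. Let
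\[
\tau(z) = \mathop{\rm argmin}_{t \in T_0} \, \{ \tfrac12 \, t^\top H t - t^\top z \}.
\]
This map is continuous, and $\tau(z) = H^{-1} z$ if $\theta_0$ is an interior point.

\begin{theorem} \label{thm:MDE}
Let $F_0$ and $F_1$ be arbitrary.
\begin{itemize}
\item[(a)] Under (A1), (A2), and (A3$^*$),
\begin{equation} \label{eq:limit}
\sqrt{n_0} \, (\hat\theta_n - \theta_0) = \tau(\bW_n(\dot R)) + o_P(1) \Rightarrow \tau(\zeta), \qquad \zeta \sim \cN(0,A),
\end{equation}
where, with the kernels in \eqref{eq:K} and integration over $(0,1)^2$,
\[
A = \iint \dot R(s) \dot R(t)^\top K_1(s,t) \dd s \dd t + \iint \dot R(s) \dot R(t)^\top K_0(s,t) \dd R(s) \dd R(t).
\]
At an interior point the limit is $\cN(0, H^{-1} A H^{-1})$.
\item[(b)] If $J(R) < \infty$, and in particular if $R$ is concave, then \eqref{eq:limit} holds under (A1), (A2), and (A3).
\item[(c)] If (A1), (A2), and (A3) hold with $R^\rc$ in place of $R$ in the definition of $\Psi$, then
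\[
\sqrt{n_0} \, (\hat\theta_n^\rc - \theta_0) \Rightarrow \tau(\langle W^\rc, \dot R \rangle).
\]
If, furthermore, $R$ is concave and satisfies (S), then $\hat\theta_n^\rc - \hat\theta_n = o_P(n_0^{-1/2})$.
\end{itemize}
\end{theorem}

\begin{proof}
Lemma~\ref{le:argmin} in Appendix~\ref{app:MDE} shows that the normalized estimation error equals $\tau(\langle Z_n, \dot R \rangle) + o_P(1)$ in the first two cases, and $\tau(\langle Z_n^\rc, \dot R \rangle) + o_P(1)$ in the third. Its boundedness hypothesis and the limits of the inner products are supplied by Theorem~\ref{thm:process}(a), Theorem~\ref{thm:process}(b), and Theorem~\ref{thm:hull}, respectively. The claims for concave curves follow from \eqref{eq:concave} and Corollary~\ref{cor:hull}.
\end{proof}

For a correct model, an interior point, and continuous positive densities, we have $H = C$, $D = 0$, and $\dd R = R' \dd p$, and we recover the covariance matrix $C^{-1} A C^{-1}$ of Gneiting and Vogel (2018).\footnote{That matrix belongs to the scaling by $\sqrt{n_0}$. Under scaling by $\sqrt{n}$ it is to be multiplied by $1 + 1/\lambda$.} Their argument requires the ROC process to converge in $L_2$, which by Theorem~\ref{thm:process} means that $J(R) < \infty$. The next result shows that the estimator itself can fail without this condition.

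\begin{theorem} \label{thm:sharp}
If $J(R) = \infty$, there is a family $\{ R_\theta : \theta \in [0,1] \}$ of ROC curves with $R_0 = R$ that is continuous in $L_2$, satisfies (A1), (A2), and (A3) at $\theta_0 = 0$, and has the following property. Along a subsequence, $\sqrt{n_0} \, \hat\theta_n \to \infty$ in probability for every minimum distance estimator.
\end{theorem}

Thus \eqref{eq:limit} holds in all models that satisfy (A1), (A2), and (A3) if and only if $J(R) < \infty$.

\subsection{The beta model with straight edges} \label{sec:beta}

Let $B_{\alpha,\beta}$ and $b_{\alpha,\beta}$ be the CDF and the density of the beta distribution. Gneiting and Vogel (2018) proposed the two-parameter model $B_{\alpha,\beta}$ and its extension
\begin{equation} \label{eq:4p}
R_\theta(p) = \gamma + (1 - \gamma) \, B_{\alpha,\beta}(p/\delta), \qquad
\theta = (\alpha, \beta, \gamma, \delta) \in (0,\infty)^2 \times [0,1) \times (0,1],
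\end{equation}
which has a vertical edge of height $\gamma$ and a horizontal edge of length $1 - \delta$. We write $\vartheta = (\alpha,\beta,\gamma)$ and $Q_\vartheta = R_{(\vartheta,1)}$.

The beta density is a smooth function of $(\alpha,\beta)$ with values in $L_1$. Hence $Q_\vartheta$ is a smooth function of $\vartheta$ with values in $C[0,1]$, and (A3$^*$) holds in the two-parameter model and in the model $\{ Q_\vartheta \}$. It also holds in the binormal model $\Phi(\mu + \sigma \Phi^{-1}(p))$, whose parameter derivatives are polynomials in $z = \Phi^{-1}(p)$ times $\Phi'(\mu + \sigma z)$. So Theorem~\ref{thm:MDE}(a) applies to these models for any type of feature. Concavity restricts the parameters to a polyhedral set, namely, $\alpha \leq 1 \leq \beta$ or $\sigma = 1$, $\mu \geq 0$, which is allowed for in (A2).\footnote{The beta condition follows from $b_{\alpha,\beta}'(p)/b_{\alpha,\beta}(p) = (\alpha - 1)/p - (\beta - 1)/(1-p)$. The smaller set $\alpha \leq 1$, $\beta \geq 2 - \alpha$ used by Gneiting and Vogel (2018) is polyhedral as well.}

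The parameter $\delta$ is more delicate. If $\beta_0 \leq 1/2$, the model is not differentiable in $L_2$, and $J(R_{\theta_0}) = \infty$ unless $\delta_0 = 1$. Nevertheless, the estimator has a limit distribution at every parameter value.

\begin{theorem} \label{thm:4p}
Suppose that $R = R_{\theta_0}$ belongs to the family \eqref{eq:4p}, and let $\hat\theta_n = (\hat\vartheta_n, \hat\delta_n)$ be a minimum distance estimator in this family.
\begin{itemize}
\item[(a)] If $\beta_0 > 1/2$, then \eqref{eq:limit} holds with $g = 0$ and $H = C$.
\item[(b)] If $\beta_0 \leq 1/2$, then $\hat\delta_n = \Gamma_n(\delta_0) + o_P(n_0^{-1/2})$ and
\[
\sqrt{n_0} \, (\hat\vartheta_n - \vartheta_0, \: \hat\delta_n - \delta_0) \Rightarrow (\delta_0^{-1/2} \, \Xi, \: \xi).
\]
Here $\xi \sim \cN(0, \delta_0 (1 - \delta_0))$ is independent of\/ $\Xi$, and $\Xi$ is the limit in \eqref{eq:limit} for the model $\{ Q_\vartheta \}$, a feature with continuous $F_0$ and ROC curve $Q_{\vartheta_0}$, and the sample size ratio $\lambda \delta_0$.
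\end{itemize}
\end{theorem}

In case (b) the estimator locates the corner of the empirical curve so accurately that only the binomial fluctuation of the corner remains. The other parameters are estimated as if the negatives on the horizontal edge had been identified and discarded.

\subsection{Testing} \label{sec:tests}

The linear expansion in \eqref{eq:limit} yields the limits needed for the usual tests. We write $\AUC(\theta) = \int_0^1 R_\theta \dd p$ for the area under the fitted curve.

\begin{corollary}
Assume the conditions of part (a) or (b) of Theorem~\ref{thm:MDE}.
\begin{itemize}
\item[(a)] We have $\sqrt{n_0} \, (\AUC(\hat\theta_n) - \AUC(\theta_0)) \Rightarrow \tau(\zeta)^\top \int_0^1 \dot R \dd p$.
\item[(b)] If $R = R_{\theta_0}$ and $J(R) < \infty$, then $\sqrt{n_0} \, \| \hat R_n - R_{\hat\theta_n} \| \Rightarrow \| W - \tau(\langle W, \dot R \rangle)^\top \dot R \|$.
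\item[(c)] If two features are recorded on the same individuals, and the conditions hold for each of them, the normalized estimators converge jointly to $(\tau_1(\zeta_1), \tau_2(\zeta_2))$, where $(\zeta_1, \zeta_2)$ is centered normal.
\end{itemize}
\end{corollary}

\begin{proof}
Parts (a) and (b) follow from (A3), \eqref{eq:limit}, and Theorem~\ref{thm:process}(b). For (c), note that $\bW_n(\dot R)$ is a centered sum over the individuals, with terms proportional to
\begin{equation} \label{eq:psi}
\psi_0(x) = \int_{(0,1)} \dot R \, \kappa_x \dd R \qquad \textrm{and} \qquad \psi_1(x) = \int_0^1 \dot R \, \kappa_x \dd p
\end{equation}
for negatives and positives, respectively. Apply the multivariate central limit theorem to the stacked terms for the two features.
\end{proof}

\section{Examples} \label{sec:examples}

In terms of \eqref{eq:psi} we have $A = \Cov \, \psi_0(X_0) + \lambda \, \Cov \, \psi_1(X_1)$, which is a finite sum for an ordinal feature. To see the effect of ties, let $F_0 = F_1$ and fit the power model $R_\alpha(p) = p^\alpha$. Then $\alpha_0 = 1$, $\dot R(p) = p \log p$, and $H = 2/27$. Both functions in \eqref{eq:psi} equal the average of $u \mapsto \int_u^1 p \log p \dd p$ over $I_x$. The asymptotic variance of $\sqrt{n_0} \, (\hat\alpha_n - 1)$ is $1.314 \, (1 + \lambda)$ for a continuous feature. For a feature with two equally likely values it is
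\[
\{ 9 \, (5 - 2 \log 2)/32 \}^2 \, (1 + \lambda) \approx 1.033 \, (1 + \lambda).
\]
The ROC curve is the diagonal in both cases, so the curve alone does not determine the variance.

The same model illustrates the failure of (S). For a continuous feature with $F_0 = F_1$, the process $W^\rc$ is distributed as $\sqrt{1 + \lambda}$ times the least concave majorant of a Brownian bridge, which is almost surely positive on $(0,1)$. Therefore
\[
\sqrt{n_0} \, (\hat\alpha_n^\rc - 1) \Rightarrow \frac{27}{2} \int_0^1 W^\rc(p) \, p \log p \dd p < 0.
\]
After PAV preprocessing, the curve fitted to a useless feature lies above the diagonal with probability tending to one.

\section{Discussion} \label{sec:discussion}

Minimum distance fitting of the standard ROC models needs no regularity of the feature. Ties enter through the correction $D$ in the covariance, vertical edges through integration with respect to $R$, and constraints through the map $\tau$. For a concave true curve, PAV preprocessing has no first-order effect under condition (S), and otherwise it raises the empirical curve by an amount of the same order as the sampling error. For a non-concave curve it changes the target to the concave hull.

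Some limitations should be kept in mind. Under misspecification, (A1) and (A2) are assumptions, and $\theta_0$ describes the best approximation to the interpolated curve. For an ordinal feature this need not be the parameter of a latent continuous marker. Theorem~\ref{thm:4p} assumes a correct model. We have not studied variance estimation or resampling, which will require care when the limit is not normal, and we have not considered covariate- or time-dependent ROC curves.

\appendix

\section{Appendix: Proofs} \label{app}

By Skorokhod's construction (Shorack and Wellner 2009, Section 3.1) and Lemma~\ref{le:image}, we may assume, whenever convenient, that $U_n \to U$ and $V_n \to V$ uniformly, almost surely.

\subsection{The ROC process} \label{app:process}

We use the following inequality of Hardy type. It is a one-dimensional form of the comparison between the Wasserstein distance and a negative Sobolev norm (Peyre 2018), and we include a direct proof.

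\begin{lemma} \label{le:Hardy}
Let $\Gamma$ be a CDF on $[0,1]$ with quantile function $q$, and let $f$ be integrable. Then
\[
\int_0^1 \Big( \int_p^{q(p)} f \Big)^2 \dd p \leq 4 \int_0^1 (\Gamma(u) - u)^2 f(u)^2 \dd u.
\]
\end{lemma}

\begin{proof}
By monotone convergence we may assume that $f$ is nonnegative and bounded. Let $\phi(p) = \int_{q(p)}^p f$ if $q(p) < p$, and $\phi(p) = 0$ otherwise. If $q(p) \leq u \leq p$, then $q(u) \leq q(p)$, so that $\int_{q(p)}^u f \leq \phi(u)$. Hence
\[
\phi(p)^2 \leq 2 \int_0^1 1\{ q(p) \leq u \leq p \} \, f(u) \phi(u) \dd u.
\]
As $q(p) \leq u$ means $p \leq \Gamma(u)$, integration over $p$ gives $\|\phi\|^2 \leq 2 \langle f (\Gamma - \id)_+, \phi \rangle$, whence $\|\phi\| \leq 2 \| f (\Gamma - \id)_+ \|$. The same argument on the set where $q(p) > p$ gives the bound $2 \| f (\Gamma - \id)_- \|$. Now add the squares.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:process}]
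Let $q_n$ be the quantile function of $\Gamma_n$, and let $\bar R_n$ be the CDF of the image of $R$ under $\Gamma_n$. By Lemma~\ref{le:image}, for almost every $p$,
\[
\hat R_n(p) = G_n(q_n(p)-), \qquad \bar R_n(p) = R(q_n(p)-).
\]
Given the negatives, $\hat R_n(p)$ is an average of $n_1$ independent variables in $[0,1]$ with mean $\bar R_n(p)$. Thus $n_0 \E \| \hat R_n - \bar R_n \|^2 \leq \lambda_n/4$. Furthermore,
\begin{equation} \label{eq:Rbar}
\bar R_n(p) - R(p) = \int ( 1\{ \Gamma_n(u) \leq p \} - 1\{ u \leq p \} ) \dd R(u),
\end{equation}
so that $\sqrt{n_0} \, \E \| \bar R_n - R \|_1 \leq \int \E |U_n| \dd R \leq 1/2$. This proves the bound in (a).

Given the negatives, the variables $\kappa_{X_{1,j}}(q_n(p)-) - \kappa_{X_{1,j}}(p)$ have constant sign and modulus at most one. Their second moment is therefore at most $|\bar R_n(p-) - R(p)|$, and
\begin{equation} \label{eq:V}
\E \| \sqrt{n_0} \, (\hat R_n - \bar R_n) - V_n \|^2 \leq \lambda_n \, \E \| \bar R_n - R \|_1 \to 0.
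\end{equation}
By \eqref{eq:Rbar}, $\langle \bar R_n - R, h \rangle = - \int \int_u^{\Gamma_n(u)} h(p) \dd p \dd R(u)$. If $h$ has modulus of continuity $\omega$, it follows that
\[
\Big| \sqrt{n_0} \, \langle \bar R_n - R, h \rangle + \int h U_n \dd R \Big| \leq \|U_n\|_\infty \, \omega(\| \Gamma_n - \id \|_\infty) = o_P(1).
\]
Since $U_n(0) = U_n(1) = 0$ almost surely, this and \eqref{eq:V} complete the proof of (a).

For (b), note that $q_n(p) > 0$ for $p > 0$, so that $\bar R_n(p) - R(p) = \int_p^{q_n(p)} R'$ almost everywhere. Lemma~\ref{le:Hardy} and $\E U_n(p)^2 \leq p(1-p)$ give $n_0 \E \| \bar R_n - R \|^2 \leq 4 J(R)$. The moment bound follows, because $\hat R_n - \bar R_n$ is conditionally centered. Next, consider the linear operator
\[
(T_n f)(p) = \sqrt{n_0} \int_p^{q_n(p)} f + f(p) U_n(p).
\]
By Lemma~\ref{le:Hardy}, $\E \| T_n f \|^2 \leq 9 \int_0^1 p(1-p) f^2 \dd p$. The quantity $\sqrt{n_0} \, (p - q_n(p))$ lies between $U_n(q_n(p)-)$ and $U_n(q_n(p))$, and $U$ is continuous. Hence $\| T_n f \|_\infty = o_P(1)$ for continuous $f$. Continuous functions are dense in $L_2(p(1-p) \dd p)$, so $\| T_n R' \| = o_P(1)$. Together with \eqref{eq:V} this proves the expansion. The convergence of $V_n - R' U_n$ follows from the central limit theorem in Hilbert space.

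For (c), let $e_1, e_2, \ldots$ be the orthonormal cosine basis, and let $\Sigma_m$ be the covariance matrix of $\bW(e_1), \ldots, \bW(e_m)$. By Bessel's inequality and (a),
\[
\limsup_n \E \, e^{-\|Z_n\|^2/2} \leq \det(I + \Sigma_m)^{-1/2} \leq (1 + {\rm tr} \, \Sigma_m)^{-1/2}.
\]
It remains to show that $J(R) < \infty$ if the traces are bounded. Let $\mu_x$ be the signed measure $(\kappa_x(p) - p) \dd R(p)$ on $(0,1)$. The variance of $\bW(e_j)$ is at least $\E (\int e_j \dd \mu_{X_0})^2$. Bounded traces thus imply that $\mu_{X_0}$ almost surely has a density in $L_2$, and that the squared norm of this density has finite expectation. If $R_{\rm s}$ denotes the singular part of $R$ on $(0,1)$, taking expectations yields
\[
\int K_0(p,p) \dd R_{\rm s}(p) = 0, \qquad \int_0^1 K_0(p,p) \, R'(p)^2 \dd p < \infty.
\]
The measure $R_{\rm s}$ does not charge the tie intervals, and $K_0(p,p) = p(1-p)$ outside of them, so $R_{\rm s} = 0$. Finally, summing over the tie intervals, we find that
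\[
\int_0^1 D(p,p) \, R'(p)^2 \dd p = \frac16 \sum (R(r-) - R(l))^2 \leq \frac16.
\]
Hence $J(R) < \infty$.
\end{proof}

\subsection{Concave hulls} \label{app:hull}

\begin{proof}[Proof of Theorem~\ref{thm:hull}]
We use the Skorokhod construction and show that $\| Z_n^\rc - W^\rc \| \to 0$ in probability. Put $\epsilon = n_0^{-1/2}$, and extend $R^\rc$ by the value one to the right of $p = 1$. By Lemma~\ref{le:image}, $\hat R_n(p) = \sup \{ G_n(u) : \Gamma_n(u) \leq p \}$. Thus a line with nonnegative slope majorizes $\hat R_n$ if and only if it lies above all points $(\Gamma_n(u), G_n(u))$, and
\begin{equation} \label{eq:dual}
\hat R_n^\rc(p) = \inf_{s \geq 0} \sup_u \{ G_n(u) + s (p - \Gamma_n(u)) \}, \qquad
R^\rc(p) = \inf_{s \geq 0} \sup_u \{ R(u) + s (p - u) \}.
\end{equation}

{\em Step 1: An envelope.} For $p \in (0,1]$ let $\Delta = \Delta_n(p) = \sup_u |\Gamma_n(u) - u|/(u + p)$. Suppose that $\Delta \leq 1/3$, and put $\rho = (1 + \Delta)/(1 - \Delta)$. For all $u$,
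\[
(1 + \Delta)(p/\rho - u) \leq p - \Gamma_n(u) \leq (1 - \Delta)(\rho p - u).
\]
By \eqref{eq:dual}, $\hat R_n^\rc(p)$ lies between $R^\rc(p/\rho) - \epsilon \|V_n\|_\infty$ and $R^\rc(\rho p) + \epsilon \|V_n\|_\infty$. Let $m$ denote the right derivative of $R^\rc$. Since $\rho \leq 1 + 3 \Delta \leq 2$, concavity gives
\begin{equation} \label{eq:envelope}
|Z_n^\rc(p)| \leq \|V_n\|_\infty + 3 \sqrt{n_0} \, \Delta_n(p) \, p \, m(p/2) \qquad \textrm{if } \Delta_n(p) \leq 1/3.
\end{equation}
As $\sqrt{n_0} \, \Delta_n(p) \leq \|U_n\|_\infty / p$, almost surely the functions $Z_n^\rc$ are uniformly bounded on each interval $[\eta,1]$ with $\eta > 0$. In particular, $\hat R_n^\rc \to R^\rc$ on $(0,1]$. Also, $\hat R_n^\rc(0) \geq G_n(0) \to R(0) = R^\rc(0+)$. The curves are monotone and $R^\rc$ is continuous, so $\| \hat R_n^\rc - R^\rc \|_\infty \to 0$ almost surely.

{\em Step 2: Pointwise convergence.} Let $R^\rc$ be differentiable at $p \in (0,1)$, with slope $s$. The function $d(u) = R^\rc(p) + s (u - p) - R(u)$ is nonnegative and lower semicontinuous, so its zero set $S_p$ is compact. If $S_p$ missed $[0,p]$ or $[p,1]$, a slight tilt of the tangent would give an affine majorant of $R$ with a smaller value at $p$. Hence $p$ lies in the convex hull of $S_p$. On $S_p$ the function $R$ is affine, so $W_s$ is continuous there. The convex hull of its graph over $S_p$ is compact, and so $W^\rc(p)$ is well defined and satisfies
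\begin{equation} \label{eq:Wdual}
W^\rc(p) = \inf_{c \in \real} \max_{u \in S_p} \{ W_s(u) + c (p - u) \}.
\end{equation}

Let $s_n$ be a supergradient of $\hat R_n^\rc$ at $p$. By Step 1 and concavity, $s_n \to s$. Take $u_1, u_2$, and $w$ that attain the maximum in the definition of $W^\rc(p)$. Averaging the inequalities $G_n(u_i) \leq \hat R_n^\rc(p) + s_n (\Gamma_n(u_i) - p)$, we obtain
\[
Z_n^\rc(p) \geq w \, (V_n - s_n U_n)(u_1) + (1 - w) (V_n - s_n U_n)(u_2) \to W^\rc(p).
\]

We turn to the upper bound. If $s = 0$, then $R^\rc(p) = 1$ and $V$ vanishes on $S_p = \{ R = 1 \}$, so $Z_n^\rc(p) \leq 0 = W^\rc(p)$. If $s > 0$, fix $c \in \real$ and use the slope $s + c \epsilon$ in \eqref{eq:dual}, which gives
\[
Z_n^\rc(p) \leq \sup_u \{ - d(u)/\epsilon + W_s(u) + c (p - u) \} + o(1).
\]
Approximate maximizers $u_n$ satisfy $d(u_n) \to 0$. Along any subsequence on which $u_n \to u^*$ we therefore have $u^* \in S_p$ and $R(u_n) \to R(u^*)$. Since $U$ is continuous and $V = \tilde V \circ R$, it follows that $W_s(u_n) \to W_s(u^*)$. By \eqref{eq:Wdual}, $\limsup Z_n^\rc(p) \leq W^\rc(p)$.

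Thus, almost surely, $Z_n^\rc \to W^\rc$ almost everywhere, and by Step 1 also in $L_2[\eta,1]$ for every $\eta > 0$.

{\em Step 3: The left endpoint.} An affine bound on $|\Gamma_n^\circ(u) - u|$ is preserved by $\Pi$, so $\Delta_n(p)$ is at most the same supremum for $\Gamma_n^\circ$. Let $p \leq 1/2$. Doob's inequality, applied to the martingale $(\Gamma_n^\circ(u) - u)/(1 - u)$ on $[0,p]$ and to the reverse martingale $\Gamma_n^\circ(u)/u - 1$ on $[p,1]$, gives
\[
\E \Delta_n(p)^2 \leq \frac{8}{n_0 p} + \frac{4}{n_0 p} = \frac{12}{n_0 p}.
\]
Fix $L > 0$ and $\eta \leq 1/2$. For large $n$ the event $\Delta_n(L/n_0) \leq 1/3$ has probability at least $1 - 108/L$. On this event \eqref{eq:envelope} holds for all $p \geq L/n_0$, because $\Delta_n$ is nonincreasing, and so
\[
\int_0^\eta (Z_n^\rc)^2 \dd p \leq L \, \| \hat R_n^\rc - R^\rc \|_\infty^2 + 2 \eta \, \|V_n\|_\infty^2 + 18 \int_0^\eta n_0 \Delta_n(p)^2 \, p^2 \, m(p/2)^2 \dd p.
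\]
The first term tends to zero by Step 1. The last integral has expectation at most $12 \int_0^\eta p \, m(p/2)^2 \dd p$, which tends to zero with $\eta$ by \eqref{eq:concave} for $R^\rc$. As $L$ is arbitrary, for every $a > 0$,
\[
\lim_{\eta \to 0} \limsup_n \, P \Big( \int_0^\eta (Z_n^\rc)^2 \dd p > a \Big) = 0.
\]
By Fatou's lemma the same holds for $W^\rc$. Together with Step 2 this shows that $W^\rc \in L_2$ almost surely and that $\| Z_n^\rc - W^\rc \| \to 0$ in probability.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hull}]
We keep the Skorokhod construction. The slope $R'$ is bounded on $[\eta,1]$, and $\E \int_0^\eta R'^2 (U_n^2 + U^2) \dd p \leq 2 \int_0^\eta p R'^2 \dd p$. By \eqref{eq:concave} and Theorem~\ref{thm:process}(b), $\| Z_n - W \| \to 0$ in probability. Hence $\sqrt{n_0} \, (\hat R_n^\rc - \hat R_n) \to W^\rc - W \geq 0$ in $L_2$, in probability.

If $S_p = \{p\}$, then $W^\rc(p) = W(p)$. Otherwise $S_p = [l,r]$, where $(l,r)$ is a maximal interval on which $R$ is affine, with slope $s$, and there $W^\rc$ is the least concave majorant of $W = W_s$. If $s = 0$ or $(l,r)$ is a tie interval, then $W_s$ is affine on $[l,r]$ and $W^\rc = W$. This proves that (S) is sufficient.

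Suppose now that $s > 0$ and that $(l,r)$ is not a tie interval. By maximality, $l$ and $r$ belong to no tie interval. The tie intervals are open and disjoint, so the same is true of some $t \in (l,r)$. At these three points $U = B_0$. The deviation of $W_s(t)$ from the chord between $l$ and $r$ is therefore centered normal, with variance at least $s^2 (t - l)(r - t)/(r - l) > 0$. It is negative with probability $1/2$, and then $W^\rc > W$ near $t$.
\end{proof}

\subsection{Minimum distance estimates} \label{app:MDE}

The next lemma adapts the usual argument for constrained estimators (Chernoff 1954, Shapiro 1989). In case (ii) the process need not be bounded in the norm that is being minimized.

\begin{lemma} \label{le:argmin}
Let (A1) and (A2) hold for some ROC curve $R^\dagger$ in place of $R$. Let $\tilde R_n$ be random ROC curves, let $\epsilon_n > 0$ tend to zero in probability, and put $Y_n = (\tilde R_n - R^\dagger)/\epsilon_n$. Assume either (i) condition (A3) and $\|Y_n\| = O_P(1)$, or (ii) condition (A3$^*$) and $\|Y_n\|_1 = O_P(1)$. If $\tilde\theta_n$ minimizes $\| \tilde R_n - R_\theta \|^2$ up to $o_P(\epsilon_n^2)$, then
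\[
(\tilde\theta_n - \theta_0)/\epsilon_n = \tau(\langle Y_n, \dot R \rangle) + o_P(1).
\]
\end{lemma}

\begin{proof}
Up to a term that does not depend on $\theta$, half the criterion equals
\[
\Psi(\theta) - \Psi(\theta_0) - \epsilon_n \langle Y_n, R_\theta - R_{\theta_0} \rangle.
\]
The last term is bounded by $\epsilon_n \|Y_n\|_1$, so $\tilde\theta_n$ is consistent by (A1). In either case, $z_n = \langle Y_n, \dot R \rangle = O_P(1)$, and H\"older's inequality gives $\langle Y_n, R_{\theta_0 + t} - R_{\theta_0} \rangle = t^\top z_n + o(|t|) \, O_P(1)$.

By (A1), $g^\top t \geq 0$ on $T$. Let $t \to 0$ in $T$ with $t/|t| \to e$. The ratio $(\Psi(\theta_0 + t) - \Psi(\theta_0))/|t|^2$ tends to infinity if $g^\top e > 0$, and otherwise its lower limit is at least $e^\top H e/2 > 0$. By compactness the ratio is bounded below by a positive constant near the origin. Comparing $\tilde\theta_n$ with $\theta_0$ now shows that $t_n = (\tilde\theta_n - \theta_0)/\epsilon_n = O_P(1)$.

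Write $\Lambda_z(t) = \frac12 t^\top H t - t^\top z$. Comparing $\tilde\theta_n$ with $\theta_0 + \epsilon_n \tau(z_n)$, which lies in $\Theta$ with probability tending to one, gives
\[
\epsilon_n^{-1} g^\top t_n + \Lambda_{z_n}(t_n) \leq \Lambda_{z_n}(\tau(z_n)) + o_P(1).
\]
Hence every subsequential limit $(t,z)$ in distribution of $(t_n, z_n)$ satisfies $t \in T_0$ and $\Lambda_z(t) \leq \Lambda_z(\tau(z))$, that is, $t = \tau(z)$. Since $\tau$ is continuous, $t_n - \tau(z_n) = o_P(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Take an ROC curve $Q$ with $d = \| Q - R \| > 0$. By Theorem~\ref{thm:process}(c) we can choose sample sizes $n(j)$ for the integers $j \geq 2/d$ such that $P(\| Z_{n(j)} \| \geq j^3) \to 1$, and such that the corresponding values $\epsilon_j$ of $n_0^{-1/2}$ satisfy $\epsilon_j \leq 1/(4j)$ and $\epsilon_{j+1} \leq \epsilon_j^2$. The intervals $[j \epsilon_j, 2 j \epsilon_j] \subset (0,1/2]$ are then disjoint and decrease to zero.

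At sample size $n(j)$ there are finitely many possible empirical curves $G$. For each of them with $\| G - R \| \geq j^3 \epsilon_j$, choose a continuous function $w_G \geq 0$ that is supported in $[j \epsilon_j, 2 j \epsilon_j]$ and attains its maximum $\epsilon_j / \| G - R \| \leq j^{-3}$ at a point $\theta_G$. Choose these functions with disjoint supports, and put
\[
R_\theta = R + \theta \, (Q - R) + \sum_{j,G} w_G(\theta) \, (G - R).
\]
This is a convex combination of ROC curves, and hence an ROC curve. On the $j$th interval the sum has norm at most $\epsilon_j \leq \theta/j \leq \theta d/2$. So the family is continuous, and (A1), (A2), and (A3) hold at zero, with $\dot R = Q - R$.

Let $n = n(j)$, and consider the criterion
\[
n_0 ( \| \hat R_n - R_\theta \|^2 - \| \hat R_n - R \|^2 ) = n_0 \| R_\theta - R \|^2 - 2 \sqrt{n_0} \, \langle Z_n, R_\theta - R \rangle.
\]
If $\|Z_n\| \geq j^3$ and $G = \hat R_n$, then $\sqrt{n_0} \, (R_{\theta_G} - R) = (\theta_G/\epsilon_j)(Q - R) + Z_n/\|Z_n\|$. The criterion at $\theta_G$ is then at most $(2j+1)^2 + 4 j \|Z_n\|_1 - 2 j^3$. If $\theta < j \epsilon_j$, the sum in $R_\theta$ has norm at most $\epsilon_j^2$. Since $\|Z_n\| \leq 1/\epsilon_j$, the criterion at such $\theta$ is at least $- 2 j \|Z_n\|_1 - 2$. As $\|Z_n\|_1 = O_P(1)$, we conclude that $\hat\theta_n \geq j \epsilon_j$ with probability tending to one.
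\end{proof}

\subsection{The four-parameter beta family} \label{app:beta}

\begin{proof}[Proof of Theorem~\ref{thm:4p}]
We first verify (A1). Suppose that $R_{\theta_j} \to R_{\theta_0}$ in $L_2$, so that the distributions converge weakly. If $(\theta_j)$ left every compact subset of the parameter space, then along a subsequence $\gamma_j \to 1$, $\delta_j \to 0$, $\alpha_j + \beta_j \to \infty$, or $\alpha_j \wedge \beta_j \to 0$. In the last two cases a beta variable $B$ has ${\rm Var} \, B \to 0$ or $\E B(1-B) \to 0$, respectively. In every case the limit would have finite support, which is false. So all subsequences have limit points in the parameter space. The atom at zero, the right endpoint of the support, and two moments determine $\theta$, whence $\theta_j \to \theta_0$.

The partial derivatives of $R_\theta$ are linearly independent. Indeed, only the derivative in $\gamma$ has a nonzero limit at $p = 0$. Differentiating the other three in $u = p/\delta$ and dividing by $b_{\alpha,\beta}(u)$ gives nonzero multiples of $\log u + c_1$, $\log(1-u) + c_2$, and $\alpha - (\beta - 1) u/(1-u)$, which are linearly independent. In particular, the model $\{ Q_\vartheta \}$ satisfies (A1), (A2), and (A3) at each of its members. Also $J(Q_\vartheta) < \infty$, because $p^{2\alpha - 1} (1-p)^{2\beta - 1}$ is integrable.

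(a) The function $R_\theta(p)$ is absolutely continuous in $\delta$, with derivative
\[
- (1 - \gamma) \, \delta^{-2} \, p \; b_{\alpha,\beta}(p/\delta) \, 1\{ p < \delta \}.
\]
For $\beta > 1/2$ this is an element of $L_2$ that depends continuously on $\theta$, by dominated convergence and the continuity of dilations in $L_2$. The other partial derivatives are continuous in $L_2$ as well. So (A3) holds, and (A2) holds with $H = C$. Since $J(R_{\theta_0}) < \infty$, Theorem~\ref{thm:MDE}(b) applies.

(b) Write $Q = Q_{\vartheta_0}$. We extend all CDFs by the value one and take norms on $(0,\infty)$. The curve $R$ is not affine on any subinterval of $(0,\delta_0)$, so no tie interval meets $[0,\delta_0]$, and there $\Gamma_n = \Gamma_n^\circ$ and $G_n = G_n^\circ$. Let $\tilde\delta_n = \Gamma_n(\delta_0)$. The count $N = n_0 \tilde\delta_n$ is binomial, and it is positive with probability tending to one. Given $N$, the functions $\Gamma_n(\delta_0 u)/\tilde\delta_n$ and $G_n(\delta_0 u)$ of $u \in [0,1]$ are the empirical CDFs of independent samples of sizes $N$ and $n_1$ from the uniform distribution and from $Q$. By Lemma~\ref{le:image},
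\[
\hat R_n(p) = \tilde Q_n(p/\tilde\delta_n),
\]
where, given $N$, $\tilde Q_n$ is the empirical ROC curve of a feature with continuous $F_0$ and ROC curve $Q$. Theorem~\ref{thm:process}(b) applies along every sequence of values of $N$ with $N/n_0 \to \delta_0$. Hence $Y_n = \sqrt{N} \, (\tilde Q_n - Q)$ and $\sqrt{n_0} \, (\tilde\delta_n - \delta_0)$ converge jointly, in $L_2 \times \real$, to independent limits, and the second limit is $\xi$. With $\rho = \delta/\tilde\delta_n$,
\begin{equation} \label{eq:rescale}
n_0 \| \hat R_n - R_\theta \|^2 = N \| \tilde Q_n - Q_\vartheta(\cdot/\rho) \|^2,
\end{equation}
and the choice $\rho = 1$ is always admissible. Since $\| \hat R_n - R \|^2 \leq \| \hat R_n - R \|_1 = o_P(1)$, condition (A1) gives $\hat\vartheta_n \to \vartheta_0$ and $\hat\rho_n = \hat\delta_n/\tilde\delta_n \to 1$ in probability.

Let $\chi_{\vartheta,\rho} = Q_\vartheta(\cdot/\rho) - Q_\vartheta$, so that $\| \chi_{\vartheta,\rho} \|_1 \leq |\rho - 1|$. As $(\vartheta,\rho) \to (\vartheta_0,1)$ with $\rho \neq 1$, the ratio $\chi_{\vartheta,\rho}(u)/(\rho - 1)$ tends to $-u Q'(u)$ for $u \in (0,1)$. This function is not square integrable, because $\beta_0 \leq 1/2$. By Fatou's lemma,
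\begin{equation} \label{eq:stiff}
|\rho - 1| \, / \, \| \chi_{\vartheta,\rho} \| \to 0.
\end{equation}
Write $x_n = \sqrt{N} \, (Q_{\hat\vartheta_n} - Q)$ and $\sqrt{N} \, \chi_{\hat\vartheta_n, \hat\rho_n} = \sigma_n e_n$, where $\sigma_n \geq 0$ and $\|e_n\| = 1$. If $\hat\rho_n = 1$ we set $\sigma_n = 0$ and $e_n = 0$. By \eqref{eq:stiff}, $\|e_n\|_1 = o_P(1)$. Approximating by bounded functions, we see that $\langle f, e_n \rangle = o_P(1)$ uniformly over $f$ in any compact subset of $L_2$. Hence $\langle Y_n, e_n \rangle = o_P(1)$ by tightness. By (A3) for $\{ Q_\vartheta \}$ and the linear independence of the derivatives, $\langle x_n, e_n \rangle = o_P(1) \|x_n\|$. Therefore, \eqref{eq:rescale} and the definition of $\hat\theta_n$ yield
\begin{equation} \label{eq:split}
\| Y_n - x_n \|^2 + \sigma_n^2 + o_P(1) \, \sigma_n (1 + \|x_n\|) \leq \inf_\vartheta N \| \tilde Q_n - Q_\vartheta \|^2 + o_P(1).
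\end{equation}
The infimum is at most $\|Y_n\|^2$, so $\|x_n\|$ and $\sigma_n$ are $O_P(1)$, and the cross term in \eqref{eq:split} is $o_P(1)$. The infimum is also at most $\| Y_n - x_n \|^2$. It follows that $\sigma_n = o_P(1)$ and that $\hat\vartheta_n$ minimizes $\| \tilde Q_n - Q_\vartheta \|^2$ up to $o_P(1/N)$.

By \eqref{eq:stiff}, $\sqrt{N} \, (\hat\rho_n - 1) = o_P(1)$, which is the claim about $\hat\delta_n$. Lemma~\ref{le:argmin} with $\epsilon_n = N^{-1/2}$ shows that $\sqrt{N} \, (\hat\vartheta_n - \vartheta_0)$ equals a continuous function of $Y_n$ up to $o_P(1)$. It therefore converges to $\Xi$, jointly with and independently of $\xi$. Since $N/n_0 \to \delta_0$ in probability, the proof is complete.
\end{proof}

\section*{References}

\begin{list}{}{\leftmargin 7mm \itemindent -7mm \itemsep 0mm}

\item Aly, E.-E.~A.~A., Cs\"org\H{o}, M.~and Horv\'ath, L.~(1987). P-P plots, rank processes and Chernoff--Savage theorems. In {\em New Perspectives in Theoretical and Applied Statistics}, Wiley, New York, 135--156.

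\item del Barrio, E., Gin\'e, E.~and Utzet, F.~(2005). Asymptotics for $L_2$ functionals of the empirical quantile process, with applications to tests of fit based on weighted Wasserstein distances. {\em Bernoulli}, {\bf 11}, 131--189.

\item Beare, B.~K.~and Fang, Z.~(2017). Weak convergence of the least concave majorant of estimators for a concave distribution function. {\em Electronic Journal of Statistics}, {\bf 11}, 3841--3870.

\item Beare, B.~K.~and Kaji, T.~(2026). Convergence in distribution of the P-P process in $L^1[0,1]$. arXiv:2601.18390.

\item Beare, B.~K.~and Moon, J.-M.~(2015). Nonparametric tests of density ratio ordering. {\em Econometric Theory}, {\bf 31}, 471--492.

\item Bobkov, S.~and Ledoux, M.~(2019). One-dimensional empirical measures, order statistics, and Kantorovich transport distances. {\em Memoirs of the American Mathematical Society}, {\bf 261}, no.~1259.

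\item Carolan, C.~A.~and Tebbs, J.~M.~(2005). Nonparametric tests for and against likelihood ratio ordering in the two-sample problem. {\em Biometrika}, {\bf 92}, 159--171.

\item Chernoff, H.~(1954). On the distribution of the likelihood ratio. {\em Annals of Mathematical Statistics}, {\bf 25}, 573--578.

\item Chernoff, H.~and Savage, I.~R.~(1958). Asymptotic normality and efficiency of certain nonparametric test statistics. {\em Annals of Mathematical Statistics}, {\bf 29}, 972--994.

\item Conover, W.~J.~(1973). Rank tests for one sample, two samples, and $k$ samples without the assumption of a continuous distribution function. {\em Annals of Statistics}, {\bf 1}, 1105--1125.

\item Fawcett, T.~and Niculescu-Mizil, A.~(2007). PAV and the ROC convex hull. {\em Machine Learning}, {\bf 68}, 97--106.

\item Gneiting, T.~and Vogel, P.~(2018). Receiver operating characteristic (ROC) curves. arXiv:1809.04808.

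\item Gneiting, T.~and Vogel, P.~(2022). Receiver operating characteristic (ROC) curves: Equivalences, beta model, and minimum distance estimation. {\em Machine Learning}, {\bf 111}, 2147--2159.

\item Hsieh, F.~and Turnbull, B.~W.~(1996). Nonparametric and semiparametric estimation of the receiver operating characteristic curve. {\em Annals of Statistics}, {\bf 24}, 25--40.

\item Millar, P.~W.~(1984). A general approach to the optimality of minimum distance estimators. {\em Transactions of the American Mathematical Society}, {\bf 286}, 377--418.

\item Peyre, R.~(2018). Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. {\em ESAIM: Control, Optimisation and Calculus of Variations}, {\bf 24}, 1489--1501.

\item Pollard, D.~(1980). The minimum distance method of testing. {\em Metrika}, {\bf 27}, 43--70.

\item R\"uschendorf, L.~(2009). On the distributional transform, Sklar's theorem, and the empirical copula process. {\em Journal of Statistical Planning and Inference}, {\bf 139}, 3921--3927.

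\item Shapiro, A.~(1989). Asymptotic properties of statistical estimators in stochastic programming. {\em Annals of Statistics}, {\bf 17}, 841--858.

\item Shorack, G.~R.~and Wellner, J.~A.~(2009). {\em Empirical Processes with Applications to Statistics}. SIAM, Philadelphia.

\end{list}

\end{document}
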